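# Nonlinear Acceleration of Stochastic Momentum Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scieur, Oyallon, d'Aspremont and Bach showed that regularized nonlinear acceleration (RNA) gives momentum methods the Chebyshev rate on quadratic problems, even when the momentum is badly tuned. Their theorem requires exact gradients and no regularization. We remove both restrictions by regularizing the differences between consecutive weights. After $N$ gradient calls with variance $\sigma^2$ and bias $b$, the extrapolated residue is at most the Chebyshev bound of degree $\lfloor(1-\delta)N\rfloor$ plus $O_\delta(\sigma/\sqrt N+b)$, for any $\delta\in(0,1)$. The method runs offline and uses neither the strong convexity parameter nor the noise level. A similar bound holds for Nesterov's method. We also determine exactly how much momentum the Chebyshev rate requires under noise, and show that the original regularizer cannot give our bound.

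## 1 Introduction

Momentum and averaging address two different errors of the stochastic gradient method. Momentum speeds up the decay of the initial error [10], while averaging reduces the noise [12]. On quadratic problems with inverse condition number $\kappa$, the target is a gradient norm of order $\xi^N+\sigma/\sqrt N$, where $\xi=(1-\sqrt\kappa)/(1+\sqrt\kappa)$ is the Chebyshev rate [8].

When $\kappa$ is known, both effects can be obtained together. Multistage methods achieve the optimal orders [2], and averages of tuned momentum methods are analyzed precisely in [18]. The sharpest result is due to Pasechnyuk-Vilensky and Takáč [11, Theorem 3.1]. Their method has exactly the Chebyshev bias and the smallest variance compatible with it, but its coefficients are computed from $\kappa$ and $N$. Without $\kappa$, one can average a method whose momentum equals one [6], but the initial error then decays only polynomially.

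Extrapolation adapts to $\kappa$ by computing the averaging weights from the iterates. RNA [15] was extended to momentum methods in [16, Theorem 3.1], which proves the Chebyshev rate for exact linear iterations. Later work covers nonsymmetric mappings [4] and small deterministic perturbations [3, 4]. The closest stochastic result is [14, Proposition 5.2], for gradient iterates. Its noise term does not vanish as $N$ grows, and it recovers the Chebyshev rate only in the limit of zero noise.

Here we prove that extrapolation achieves acceleration, noise reduction and adaptivity at the same time, at every noise level. The price of adaptivity is an arbitrarily small fraction of the Chebyshev exponent and a constant factor on the noise. Our lower bounds show that noise also changes the conclusion of [16]. Extrapolation still corrects a momentum that is too large, but no post-processing recovers the Chebyshev rate from one that is too small.

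## 2 Regularized Nonlinear Acceleration

### 2.1 Vector extrapolation with noise

Let $g$ have a fixed point $x^*\in\mathbb R^d$, and write $r(x)=g(x)-x$ for the residue. For a gradient step on an $L$-smooth function $f$, this is $-\nabla f(x)/L$. We use the template of [16] with errors in the evaluations of $g$,

$$x_{k+1}=g(y_k)+\varepsilon_k,\qquad y_k=\sum_{i=1}^k\alpha_i^{(k)}x_i+\sum_{i=0}^{k-1}\beta_i^{(k)}y_i. \tag{1}$$

The point $y_0$ and the coefficients are deterministic. For each $k\ge1$, the coefficients sum to one and $\alpha_k^{(k)}\ne0$. We observe

$$\tilde r_k=x_{k+1}-y_k=r(y_k)+\varepsilon_k,\qquad R=[\tilde r_0,\dots,\tilde r_{N-1}].$$

RNA returns $\sum_{k=0}^{N-1}c_kx_{k+1}$, where

$$c=\arg\min_{\mathbf 1^Tc=1}\ \|Rc\|^2+\lambda\|c\|^2. \tag{2}$$

Norms are Euclidean for vectors and spectral for matrices. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

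### 2.2 RNA Algorithm with Smooth Weights

Define the invertible $N\times N$ matrix $D$ by $(Dc)_k=c_k-c_{k+1}$, with $c_N=0$. As in [3, 4], we write the regularization as a constraint.

---

**Algorithm 1** RNA with smooth weights

**Input:** Sequences $\{y_0,\dots,y_{N-1}\}$ and $\{x_1,\dots,x_N\}$ from (1). Parameter $\tau>\sqrt3$.

Form $R=[x_1-y_0,\dots,x_N-y_{N-1}]$.

Find $\hat c$ minimizing $\|Rc\|$ subject to $\mathbf 1^Tc=1$ and $N^{3/2}\|Dc\|\le\tau$. Break ties by the smallest $\|Dc\|$.

**Output:** $x_{\rm extr}=\sum_{k=0}^{N-1}\hat c_kx_{k+1}$.

---

**Intuition.** The weights depend on the errors, so they can make $\|Rc\|$ small by fitting the noise. Slowly varying weights see only long sums of errors, in which the noise cancels. Such weights can still remove oscillations, and a large momentum makes every component of the initial error oscillate.

The filtering of oscillations by smooth weights is classical. It underlies Chebyshev windows [7] and weighted Birkhoff averages [5], and [13] analyzes vector extrapolation by comparison with the latter.

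**Complexity.** For $\lambda>0$, solve $(R^TR+\lambda D^TD)z=\mathbf 1$ and put $c^\lambda=z/\mathbf 1^Tz$. The norm $\|Dc^\lambda\|$ is continuous and nonincreasing in $\lambda$, with limit at most $\sqrt3N^{-3/2}$. Hence $\hat c=c^\lambda$ for a value of $\lambda$ that makes the constraint tight, or $\hat c=\lim_{\lambda\downarrow0}c^\lambda$ if there is none. Algorithm 1 is thus RNA with a tridiagonal regularizer and a scalar search. Forming $R^TR$ costs $O(N^2d)$, and no further call to $g$ is needed.

**Stochastic gradients.** We assume $\varepsilon_k=\zeta_k+b_k$, where $(\zeta_k)$ is a martingale difference sequence with $\|\zeta_k\|_{L^2}\le\sigma$, and the $b_k$ are arbitrary random vectors with $\|b_k\|_{L^2}\le b$. Set

$$\eta=\frac{\sigma}{\sqrt N}+b.$$

For deterministic matrices $M_i$, orthogonality of martingale differences and the Cauchy–Schwarz inequality give

$$\Big\|\sum_{i<N}M_i\varepsilon_i\Big\|_{L^2}\le\sigma\Big(\sum_i\|M_i\|^2\Big)^{1/2}+b\sum_i\|M_i\|\le\eta\Big(N\sum_i\|M_i\|^2\Big)^{1/2}. \tag{3}$$

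**Momentum acceleration.** We study the two main instances of (1). The heavy-ball method is

$$y_{k+1}=y_k+h(x_{k+1}-y_k)+\beta(y_k-y_{k-1}),\qquad y_{-1}=y_0, \tag{4}$$

with $h>0$. The case $h=1$ is the momentum method of [16]. Nesterov's method for convex functions is

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{k-1}{k+2}\quad(k\ge1),\qquad x_0=y_0. \tag{5}$$

## 3 Optimal Convergence Rate for Noisy Linear Mappings

From now on,

$$g(x)=G(x-x^*)+x^*,\qquad G=G^T,\qquad 0\preceq G\preceq(1-\kappa)I, \tag{6}$$

with $0<\kappa<1$ unless stated otherwise. If we only know that $\|G\|\le1-\kappa$, then $x\mapsto(x+g(x))/2$ satisfies (6) with $\kappa/2$. Let $r_0=r(y_0)$, let $T_m$ be the Chebyshev polynomial of degree $m$, and write

$$\mathrm{Ch}_m(\kappa)=\frac1{T_m\big(\frac{1+\kappa}{1-\kappa}\big)}=\frac{2\xi^m}{1+\xi^{2m}}.$$

Theorem 3.1 of [16], in the revised form of [17, Theorem 2.3] and [4, Theorem 2.2], gives $\|r(x_{\rm extr})\|\le \mathrm{Ch}_{N-1}(\kappa)\|r_0\|$ when there is no noise and no regularization.

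### 3.1 Convergence Bound

**Theorem 3.1.** *Let $g$ satisfy (6), let $\delta\in(0,1)$ and $m=\lfloor(1-\delta)N\rfloor$, and let $x_{\rm extr}$ be the output of Algorithm 1.*

*(i) Suppose the iterates follow (4), with $0<\beta\le1$ and $(1-\sqrt\beta)^2/\kappa\le h\le(1+\sqrt\beta)^2$. Put $\kappa_h=h\kappa/(1+\sqrt\beta)^2$. If $\tau\ge15\delta^{-3/2}$, then*

$$\|r(x_{\rm extr})\|_{L^2}\le \mathrm{Ch}_m(\kappa_h)\,\|r_0\|+\big(\tau+77\delta^{-5/2}\big)\Big(\frac\sigma{\sqrt N}+b\Big). \tag{7}$$

*In particular, if $h=(1+\sqrt\beta)^2$, then (7) holds with $\kappa_h=\kappa$ for every $\beta\in[\xi^2,1]$.*

*(ii) The choice $\beta=1$, $h=4$ is admissible for all $\kappa$. For this choice, even when $\kappa=0$, the first term of (7) can be replaced by*

$$\min\Big\{\|q(G)r_0\|\ :\ \deg q\le m,\ \ q(1)=1,\ \ \max_{[0,1]}|q|\le1\Big\}.$$

*(iii) Suppose the iterates follow Nesterov's method (5). If $m\ge3$ and $\tau\ge5000\,\delta^{-7/2}$, then*

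$$\|r(x_{\rm extr})\|_{L^2}\le2(1-\sqrt\kappa)^{m-3}\|r_0\|+6\tau\Big(\frac\sigma{\sqrt N}+b\Big).$$

**Proof.** We first compare $\hat c$ with an arbitrary deterministic feasible vector. We then construct a good one for (4). The construction for (5) is in Appendix A.

*Step 1: comparison with fixed weights.* Since $r$ is affine,
$$r(x_{k+1})=r(y_k)+(G-I)\tilde r_k=G\tilde r_k-\varepsilon_k.$$
Therefore

$$r(x_{\rm extr})=GR\hat c-\sum_k\hat c_k\varepsilon_k. \tag{8}$$

Summation by parts gives $\sum_k\hat c_k\varepsilon_k=\sum_k(D\hat c)_k(\varepsilon_0+\dots+\varepsilon_k)$. Thus, for every realization of the noise,

$$\Big\|\sum_k\hat c_k\varepsilon_k\Big\|^2\le\frac{\tau^2}{N^3}\sum_{k<N}\|\varepsilon_0+\dots+\varepsilon_k\|^2 .$$

By (3), the right side has expectation at most $\tau^2\eta^2$.

The recursion (1) is linear, so there are deterministic matrices $P_k$ and $H_{k,i}$, all polynomials in $G$, with

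$$\tilde r_k=P_kr_0+\sum_{i\le k}H_{k,i}\varepsilon_i.$$

For a deterministic feasible $c$, set

$$S_{k,i}=\sum_{j=i}^kH_{j,i},\qquad u_i=\sum_{k\ge i}c_kH_{k,i}=\sum_{k\ge i}(Dc)_kS_{k,i},\qquad \nu(c)=\Big(N\sum_i\|u_i\|^2\Big)^{1/2}.$$

Then $Rc=\sum_kc_kP_kr_0+\sum_iu_i\varepsilon_i$, and $\|GR\hat c\|\le\|R\hat c\|\le\|Rc\|$. By (3) and (8),

$$\|r(x_{\rm extr})\|_{L^2}\le\Big\|\sum_kc_kP_kr_0\Big\|+\big(\tau+\nu(c)\big)\eta. \tag{9}$$

This holds for every scheme (1).

*Step 2: the weights that produce a given polynomial.* Consider (4), and put

$$s=\sqrt\beta,\qquad \bar h=(1+s)^2,\qquad \kappa_0=(1-s)^2/\bar h,\qquad A=h(I-G)/\bar h.$$

By assumption, the spectrum of $A$ lies in $[\kappa_h,1]\subseteq[\kappa_0,1]$. We view $P_k$ as a polynomial in a variable $a$, evaluated at $A$. With $v=1+\beta-\bar ha$,

$$P_{k+1}=vP_k-\beta P_{k-1},\qquad P_{-1}=P_0=1. \tag{10}$$

In particular, $P_k(0)=1$. Define

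$$a(z)=\frac{1+\beta-z-\beta/z}{\bar h},\qquad \phi(z)=\frac{z-\beta/z}{z-\beta},$$

where $\phi(z)=1+1/z$ if $\beta=1$. On the unit circle, the Laurent series of $\phi$ is $1$ plus negative powers of $z$. Also $|\phi|\le2$ there, because

$$|z^2-\beta|^2=(1-\beta)^2+\beta|1-z^2|^2\le4\big((1-\beta)^2+\beta|1-z|^2\big)=4|z-\beta|^2.$$

For a real polynomial $p$, expand $\psi(z)=\phi(z)p(a(z))=\sum_{k\in\mathbb Z}\psi_kz^k$ on the unit circle. The $\psi_k$ are real and vanish for $k>\deg p$. We claim that

$$p=\sum_{k\ge0}\psi_kP_k. \tag{11}$$

Call the right side $\Lambda(p)$. The map $\Lambda$ is linear and $\Lambda(1)=1$. Since $v=z+\beta/z$ at $a=a(z)$, multiplying $p$ by $v$ replaces $\psi_k$ by $\psi_{k-1}+\beta\psi_{k+1}$. Hence, by (10),

$$\Lambda(vp)-v\Lambda(p)=\psi_{-1}-\beta\psi_0.$$

This is the constant coefficient of the Laurent polynomial $(z-\beta)\psi(z)=(z-\beta/z)p(a(z))$. That polynomial changes sign under $z\mapsto\beta/z$, so its constant coefficient is zero. Induction on the degree proves (11).

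*Step 3: smoothing.* Let $q$ be a real polynomial with

$$\deg q\le m,\qquad q(0)=1,\qquad |q(a(z))|\le1\ \text{ for }|z|=1. \tag{12}$$

Let $n=\lceil\delta N/3\rceil$ and $B(z)=\frac1n\sum_{j=0}^{n-1}z^j$. A Laurent polynomial invariant under $z\mapsto\beta/z$ is a polynomial in $a(z)$. So

$$F(a(z))=\Big(\frac{B(z)B(\beta/z)}{B(\beta)}\Big)^3$$

defines a polynomial $F$ of degree $3(n-1)$, with $F(0)=1$.

On $|z|=1$ we have $|B(\beta/z)|\le B(\beta)$, so $|F(a(z))|\le|B(z)|^3\le1$. By symmetry, $|F(a(z))|\le1$ on $|z|=\beta$, and hence on $|z|=s$ by the maximum principle. The last circle is mapped onto $[\kappa_0,1]$, so $\|F(A)\|\le1$.

Take $p=Fq$. Its degree is less than $\delta N+(1-\delta)N=N$. Set $c_k=\psi_k$ for $0\le k<N$. By (11),

$$\mathbf 1^Tc=p(0)=1,\qquad \Big\|\sum_kc_kP_k(A)r_0\Big\|\le\|q(A)r_0\|. \tag{13}$$

Let $\|\cdot\|_{\mathbb T}$ be the $L^2$ norm for the uniform probability measure on the unit circle. There, $|\psi|\le2|B|^3$ and $(1-z)B=(1-z^n)/n$. Parseval's identity gives

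$$\|Dc\|\le\|(1-z)\psi\|_{\mathbb T}\le\frac2n\|(1-z^n)B\|_{\mathbb T}=\frac{2\sqrt2}{n^{3/2}},$$

$$\|D^2c\|\le\|(1-z)^2\psi\|_{\mathbb T}\le\frac2{n^2}\|(1-z^n)^2B\|_{\mathbb T}=\frac{2\sqrt6}{n^{5/2}}.$$

Since $n\ge\delta N/3$, we obtain

$$N^{3/2}\|Dc\|\le15\delta^{-3/2},\qquad N^{5/2}\|D^2c\|\le77\delta^{-5/2}. \tag{14}$$

In particular, $c$ is feasible.

*Step 4: propagation of the noise.* Let $V_l$ solve the recurrence in (10) with $V_{-1}=0$ and $V_0=1$. Comparing the values at $l=0,1$ gives

$$P_l-P_{l-1}=-\bar haV_{l-1},\qquad P_l=V_l-\beta V_{l-1}.$$

The error $\varepsilon_i$ contributes $hV_{l-1}(A)\varepsilon_i$ to $y_{i+l}$. Hence $H_{i,i}=I$ and $H_{i+l,i}=(P_l-P_{l-1})(A)$ for $l\ge1$, so $S_{i+l,i}=P_l(A)$. A second summation by parts yields

$$u_i=\sum_{l=0}^{N-1-i}(D^2c)_{i+l}W_l(A),\qquad W_l=\sum_{j=0}^lP_j=V_l+(1-\beta)\sum_{j=0}^{l-1}V_j.$$

For $a\in[\kappa_0,1]$, both roots $z_\pm$ of $z^2-vz+\beta$ have modulus $s$, and $V_l=\sum_{j=0}^lz_+^jz_-^{l-j}$. By the arithmetic–geometric mean inequality, $|V_l|\le(l+1)s^l\le\sum_{j=0}^l\beta^j$. Therefore

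$$|W_l|\le\sum_{j=0}^l\beta^j+\sum_{j=0}^{l-1}(1-\beta^{j+1})=l+1.$$

Cauchy–Schwarz gives $\|u_i\|\le N^{3/2}\|D^2c\|$, so $\nu(c)\le77\delta^{-5/2}$ by (14). With (9) and (13), every $q$ satisfying (12) gives

$$\|r(x_{\rm extr})\|_{L^2}\le\|q(A)r_0\|+(\tau+77\delta^{-5/2})\eta. \tag{15}$$

*Step 5: choice of $q$.* If $\beta=1$ and $h=4$, then $A=I-G$, $\kappa_0=0$, and $a(z)$ maps the unit circle onto $[0,1]$. So (15) proves (ii).

For (i), take

$$q(a)=\mathrm{Ch}_m(\kappa_h)\,T_m\Big(\frac{1+\kappa_h-2a}{1-\kappa_h}\Big).$$

Then $q(0)=1$ and $\|q(A)\|\le\mathrm{Ch}_m(\kappa_h)$. It remains to check the last condition in (12). We have $a(z)-\kappa_0=-(z-s)^2/(\bar hz)$ and $a(z)-1=-(z+s)^2/(\bar hz)$. Since $\kappa_h\ge\kappa_0$, on $|z|=1$,

$$|a(z)-\kappa_h|+|a(z)-1|\le\kappa_h-\kappa_0+\frac{2(1+\beta)}{\bar h}=1+\kappa_h.$$

For complex $x=(\omega+\omega^{-1})/2$, the formula $T_m(x)=(\omega^m+\omega^{-m})/2$ gives $|T_m(x)|\le T_m\big(\frac{|x-1|+|x+1|}2\big)$. As $T_m$ is nondecreasing on $[1,\infty)$, we conclude that

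$$|q(a(z))|\le\mathrm{Ch}_m(\kappa_h)\,T_m\Big(\frac{1+\kappa_h}{1-\kappa_h}\Big)=1.$$

This proves (i). Part (iii) follows from (9) and Lemma A.1. ■

Without noise, taking $\delta=1/N$ and $h=(1+\sqrt\beta)^2$ in (7) recovers the bound $\mathrm{Ch}_{N-1}(\kappa)\|r_0\|$. With unbiased noise, fix $\delta$ and take $\beta=1$, $h=4$ and $\tau=15\delta^{-3/2}$. The residue is then at most $\epsilon$ in $L^2$ once

$$N\ge\max\left\{\frac1{1-\delta}\Big(1+\frac{\log(4\|r_0\|/\epsilon)}{\log(1/\xi)}\Big),\ \frac{C_\delta\,\sigma^2}{\epsilon^2}\right\},$$

where $C_\delta$ depends only on $\delta$. None of the three parameters depends on $\kappa$, $\sigma$, $\epsilon$ or $N$.

Part (ii) adapts to more than $\kappa$, since it competes with the best bounded polynomial for the given $G$ and $r_0$. For example, the polynomial $K_{m+1}$ of Appendix A bounds the first term by $\|y_0-x^*\|/(m+1)^2$. The same run is therefore accelerated on problems that are not strongly convex.

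Finally, the bias $b$ is not amplified by any function of $N$ or $\kappa$. If a nonlinear map stays within $b$ of (6) on the iterates and at the output, the theorem bounds its residue too, after adding $b$ to the right side.

## 4 Lower Bounds

The order of the noise term cannot be improved. When $G=0$, the data are $x_{k+1}=x^*+\varepsilon_k$ and $r(x)=x^*-x$. This is the estimation of a mean, where a worst-case error of order $\sigma/\sqrt N+b$ is unavoidable. We now examine the exponential term, the momentum and the regularizer.

### 4.1 Insufficient Momentum

A *post-processing rule* is any measurable map from the two sequences to a point $\hat x$. It may depend on $\kappa$ and $\sigma$. The next proof combines Nesterov's tridiagonal example [10] with noise that hides a coordinate, a device used in [1]. Part (a) is the classical bound.

**Proposition 4.1.** *Fix $\kappa\in(0,1)$ and put $\gamma=\kappa(1-\xi^2)$.*

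*(a) For every scheme (1), every $N$ and every rule, some noiseless instance of (6) with $\|r_0\|=1$ has $\|r(\hat x)\|\ge\gamma\xi^N$.*

*(b) Consider (4) with $\beta\in[0,1]$ and $h<(1+\xi)^2$. There are $\delta_0,\theta\in(0,1)$ with the following property. For every $N$ and every rule, some instance of (6) with $\|r_0\|=1$ and $b=0$ has*

$$\eta\le3\,\theta^N\xi^M\qquad\text{and}\qquad\|r(\hat x)\|_{L^2}\ge\frac{\gamma}{\sqrt2}\,\xi^M,\qquad\text{where }M=\lceil(1-\delta_0)N\rceil.$$

**Proof.** Let $t=(1-\kappa)/4$, so that $\xi/t=(1+\xi)^2$ and $t(\xi+\xi^{-1})=(1+\kappa)/2$. Let $J_+$ be the tridiagonal matrix of size $M+1$ with diagonal $(1+\kappa)/2$ and off-diagonal entries $-t$. Let $J_-$ be the same matrix with the sign of the last off-diagonal pair reversed. By Gershgorin's theorem, both spectra lie in $[\kappa,1]$.

Take $y_0=0$ and $r_\pm(x)=e_1-J_\pm x$. The two fixed points differ in the sign of their last coordinate. By Cramer's rule, its modulus is

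$$\frac{t^M}{\det J_+}=\frac{\xi^{-1}-\xi}{t(\xi^{-M-2}-\xi^{M+2})}\ge(1-\xi^2)\xi^M.$$

Hence every point $x$ satisfies

$$\|r_+(x)\|+\|r_-(x)\|\ge2\gamma\xi^M. \tag{16}$$

For (a), take $M=N$. Since $y_k\in\operatorname{span}(e_1,\dots,e_k)$, both instances produce the same data, and (16) applies to the common output.

For (b), let $J$ be the leading $M\times M$ block of $J_\pm$. Let $\bar y_k$ be the noiseless iterates for the residue $e_1-Jx$, and put $\omega_k=t\,e_M^T\bar y_k$. On the instance $\pm$, use the errors

$$\varepsilon_k=\pm\omega_k(2N\chi_k-1)e_{M+1},$$

where the $\chi_k$ are independent Bernoulli variables with mean $1/(2N)$. These errors are centered, and we can take $\eta=\sqrt2\max_{k<N}|\omega_k|$.

With probability at least $1/2$, all the $\chi_k$ vanish. The errors then cancel the last coordinate of each residue, so both instances produce the same data. By (16), one of them has $\|r(\hat x)\|_{L^2}\ge\gamma\xi^M/\sqrt2$.

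It remains to bound $\omega_k$. Write $e_1-J\bar y_k=Q_k(J)e_1$, where $Q_{k+1}(a)=(1+\beta-ha)Q_k(a)-\beta Q_{k-1}(a)$ and $Q_{-1}=Q_0=1$. For $\rho>1$, Cauchy's formula gives

$$e_M^T\bar y_k=\frac1{2\pi i}\oint_{|a|=\rho}\frac{1-Q_k(a)}a\;e_M^T(aI-J)^{-1}e_1\,da.$$

On this circle, $|Q_k(a)|\le(h\rho+3)^k$ by induction. The resolvent entry has modulus $t^{M-1}/|\det(aI-J)|\le t^{M-1}(\rho-1)^{-M}$. Thus

$$|\omega_k|\le2\,\xi^M\theta_1^M(h\rho+3)^{N-M},\qquad\text{where }\theta_1=\frac{t(h\rho+3)}{\xi(\rho-1)}.$$

Since $ht<\xi$, we can fix $\rho$ so that $\theta_1<1$. We then fix $\delta_0>0$ so that $\theta=\theta_1^{1-\delta_0}(h\rho+3)^{\delta_0}<1$. This gives $|\omega_k|\le2\theta^N\xi^M$. ■

In case (b), no rule satisfies a bound $C(\xi^{(1-\delta)N}\|r_0\|+\eta)$ with $\delta<\delta_0$ and $C$ independent of $N$. For $h=(1+\sqrt\beta)^2$, the hypothesis of (b) reads $\beta<\xi^2$. Within this family, **the Chebyshev exponent can be recovered under noise if and only if $\beta\ge\xi^2$**. Plain gradient descent ($\beta=0$, $h=1$) is always below the threshold.

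### 4.2 The Original Regularizer

**Proposition 4.2.** *Fix $K\in\frac\pi2+2\pi\mathbb N$. Let $d=1$, $r_0=1$ and $G=1-\kappa$, with $\kappa=\sin^2(K/(2N))$. Run (4) with $\beta=1$, $h=4$, and independent uniform signs $\varepsilon_k$. With probability tending to one as $N\to\infty$, the point given by (2) has residue of modulus at least $1/(2K)$ for all $\lambda>0$ simultaneously.*

**Proof.** Here $P_k=\cos\big((k+\frac12)K/N\big)/\cos(K/(2N))$. By Step 4,

$$\tilde r_k=P_k+\varepsilon_k+\sum_{i<k}(P_{k-i}-P_{k-i-1})\varepsilon_i,$$

and the last sum has variance $O(1/N)$, uniformly in $k$. Write $\langle\cdot\rangle$ for the average over $k<N$. Riemann sums and Chebyshev's inequality give, in probability,

$$m_1=\langle\tilde r\rangle\to1/K,\qquad m_2=\langle\tilde r^2\rangle\to3/2,\qquad\langle\varepsilon\rangle\to0,\qquad\langle\varepsilon\tilde r\rangle\to1.$$

With $\lambda'=\lambda/N$, the solution of (2) is $c_k=(\lambda'+m_2-m_1\tilde r_k)/\big(N(\lambda'+m_2-m_1^2)\big)$. Identity (8) holds for any weights summing to one, so the residue equals

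$$\frac{\lambda'\big(Gm_1-\langle\varepsilon\rangle\big)+\big(m_1\langle\varepsilon\tilde r\rangle-m_2\langle\varepsilon\rangle\big)}{\lambda'+(m_2-m_1^2)}.$$

This is a convex combination of two quantities that do not depend on $\lambda$. Their limits are $1/K$ and $K^{-1}/(3/2-K^{-2})$, and both exceed $1/(2K)$. ■

On the same instances, the right side of (7) tends to $1/\cosh((1-\delta)K)$. Algorithm 1 thus has an error exponentially small in $K\approx2N\sqrt\kappa$, whereas (2) leaves an error of order $1/K$ even when $\lambda$ is chosen in hindsight.

## 5 Conclusion

With smooth weights, RNA applied to a noisy heavy-ball trajectory approaches the Chebyshev exponent and attains the optimal order of statistical error, without knowing $\kappa$ or the noise level. Applied to Nesterov's method, it approaches the rate $(1-\sqrt\kappa)^N$ with the same order of error.

Like the theorem of [16], these results concern linear mappings and use the whole trajectory. Our constants are not optimized, and we have not tested the method numerically. We also leave open whether the loss $\delta$ can be removed while keeping a constant factor on the noise, as [11] achieves when $\kappa$ is known.

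# Appendix

## A Smooth weights for Nesterov's method

For (5), we view $P_k$ as a polynomial in a variable $w$, evaluated at $G$.

**Lemma A.1.** *For the scheme (5) and $m\ge3$, there is a deterministic $c$ with $\mathbf 1^Tc=1$ and*

$$\Big\|\sum_kc_kP_k(G)\Big\|\le2(1-\sqrt\kappa)^{m-3},\qquad N^{3/2}\|Dc\|\le5000\,\delta^{-7/2},\qquad\nu(c)\le5N^{3/2}\|Dc\|.$$

**Proof.** *Step 1: an inversion formula.* We have $P_0=1$ and

$$(k+3)P_{k+1}=w\big((2k+3)P_k-kP_{k-1}\big).$$

These are rescaled Gegenbauer polynomials, as observed in [9]. By the recurrence, the series $\Phi(u)=\sum_k\binom{k+2}2P_k(w)u^k$ satisfies $(1-wv)\Phi'=3w(1-u)\Phi$, where $v=2u-u^2$. Hence

$$\Phi=(1-wv)^{-3/2}=\sum_{j\ge0}\gamma_jw^jv^j,\qquad \frac1{\gamma_j}=\frac{(2j)!!}{(2j+1)!!}=\int_0^1(1-t^2)^j\,dt.$$

For a real polynomial $p$, define

$$\tilde p(w)=\int_0^1p\big((1-t^2)w\big)\,dt,\qquad \psi(z)=\frac{2(z-1)}{2z-1}\,\tilde p\Big(\frac{z^2}{2z-1}\Big)=\sum_{k\le\deg p}\psi_kz^k,$$

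where the expansion holds for $|z|>1/2$. Checking on monomials, and then changing variables from $v$ to $u$, gives

$$p(w)=\operatorname*{Res}_{v=0}\ \Phi\,\tilde p(1/v)\frac{dv}v=\operatorname*{Res}_{u=0}\ \Phi(u)\,\psi(1/u)\frac{du}u=\sum_{k\ge0}\binom{k+2}2\psi_kP_k(w). \tag{17}$$

*Step 2: a bound in the complex plane.* Let $\Omega=\{w\in\mathbb C:|w|^2+2|w||1-w|\le1\}$. We use three facts.

- If $|z|=1$, then $w=z^2/(2z-1)\in\Omega$. Indeed, $|1-w|=|1-z|^2/|2z-1|$ and $|2z-1|^2=1+2|1-z|^2$.
- If $w\in\Omega$ and $\rho\in[0,1]$, then $\rho w\in\Omega$. Indeed, $|1-\rho w|\le|1-w|+(1-\rho)|w|$, so the defining expression at $\rho w$ is at most $(2\rho-\rho^2)|w|^2+2\rho|w||1-w|\le1$.
- If $\deg Q\le j$, then

$$|w^jQ(w)|\le\max_{[0,1]}|Q|\qquad\text{for }w\in\Omega. \tag{18}$$

To prove (18), let $w\ne0$ and write $2w-1=(\omega+\omega^{-1})/2$ with $|\omega|\ge1$. The maximum principle applied to $\omega^{-j}Q$ gives Bernstein's inequality $|Q(w)|\le|\omega|^j\max_{[0,1]}|Q|$. Moreover,

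$$|\omega|+|\omega|^{-1}=2|w|+2|1-w|\le|w|+|w|^{-1}.$$

Since $|w|\le1$, this implies $|\omega|\le1/|w|$, which proves (18).

*Step 3: the polynomial.* Let $n=\lceil\delta N/4\rceil$ and $\ell=\lfloor(N+1-4n)/2\rfloor$. Then $2\ell\ge N-4n\ge m-3\ge0$. Define

$$K_n(w)=\frac{1-T_n(2w-1)}{2n^2(1-w)},\qquad q(w)=\mathrm{Ch}_\ell(\kappa)\,T_\ell\Big(\frac{2w}{1-\kappa}-1\Big),\qquad p(w)=w^{\ell+2n}q(w)K_n(w)^2.$$

Since $K_n(\cos^2\varphi)=\sin^2(n\varphi)/(n^2\sin^2\varphi)$, we have $K_n(1)=1$, and on $[0,1]$ both $0\le K_n\le1$ and $(1-w)K_n\le n^{-2}$. Also $q(1)=1$ and $|q|\le1$ on $[0,1]$.

The degree of $p$ is $2\ell+4n-2\le N-1$. Set $c_k=\binom{k+2}2\psi_k$ for $0\le k<N$. By (17), $\sum_kc_kP_k=p$ and $\mathbf 1^Tc=p(1)=1$. On $[0,1-\kappa]$,

$$|p|\le2(1-\kappa)^\ell\xi^\ell=2(1-\sqrt\kappa)^{2\ell},$$

which gives the first inequality of the lemma.

*Step 4: smoothness.* Applying (18) to $qK_n^2$ and to $(1-w)^2qK_n^2$ gives

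$$|p(w)|\le\min\{1,\ n^{-4}|1-w|^{-2}\}\qquad\text{on }\Omega.$$

Let $|z|=1$, $w=z^2/(2z-1)$ and $t\in[0,1]$. The quantity $|1-(1-t^2)w|$ is at least $t^2$ and at least $|1-w|-t^2$. It is therefore also at least $|1-w|/2\ge|1-z|^2/6$. With $\mu(z)=\max\{1/n,\ |1-z|/\sqrt6\}$, we get

$$|\tilde p(w)|\le n^{-4}\int_0^\infty\max\{\mu,t\}^{-4}\,dt=\tfrac43\,n^{-4}\mu^{-3}.$$

Using $|2z-1|\ge1$, $|1-z|\le\sqrt6\,\mu$ and $1/\mu\le n$, it follows that

$$|\psi|\le7n^{-3}/\mu,\qquad|(1-z)\psi|\le16n^{-4}/\mu.$$

Since $|1-e^{i\varphi}|\ge2|\varphi|/\pi$ on $[-\pi,\pi]$,

$$\|1/\mu\|_{\mathbb T}^2\le\frac{\sqrt6}2\int_0^\infty\max\{1/n,t\}^{-2}\,dt=\sqrt6\,n.$$

Now $(Dc)_k=\binom{k+2}2(\psi_k-\psi_{k+1})-(k+2)\psi_{k+1}$, and $\psi_k=0$ for $k\ge N$. By Parseval's identity and $n\le N$,

$$\|Dc\|\le N^2\|(1-z)\psi\|_{\mathbb T}+N\|\psi\|_{\mathbb T}\le37N^2n^{-7/2}.$$

As $n\ge\delta N/4$ and $37\cdot4^{7/2}<5000$, the second inequality follows.

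*Step 5: propagation of the noise.* Fix an eigenvalue $w\in[0,1]$ of $G$, and consider the scalar response to a unit error at step $i$. Thus $x_k=y_k=0$ for $k\le i$, and $x_{i+1}=1$. Put

$$\Delta_k=x_k-x_{k-1},\qquad E_k=(1-w)x_k^2+w\Delta_k^2,$$

so that $\Delta_{i+1}=E_{i+1}=1$. For $k>i$, we have $x_{k+1}=w(x_k+\beta_k\Delta_k)$ and $\Delta_{k+1}=-(1-w)x_k+w\beta_k\Delta_k$. Expanding the squares gives

$$E_{k+1}=w\big((1-w)x_k^2+w\beta_k^2\Delta_k^2\big)\le E_k.$$

By convexity, $\Delta_{k+1}^2\le E_k$. Hence $|\Delta_k|\le1$ for all $k$.

The observed residue is $1$ at step $i$, and $\Delta_{k+1}-\beta_k\Delta_k$ at step $k>i$. Summing, and using $1-\beta_j=3/(j+2)$, we find for $k<N$ that

$$|S_{k,i}(w)|=\Big|\Delta_{k+1}+\sum_{j=i+1}^k(1-\beta_j)\Delta_j\Big|\le1+3\log\frac N{i+1}.$$

Therefore $\|u_i\|\le\sqrt N\,\|Dc\|\,\big(1+3\log\frac N{i+1}\big)$, and

$$\nu(c)^2\le N^3\|Dc\|^2\int_0^1\big(1+3\log(1/t)\big)^2dt=25N^3\|Dc\|^2.\qquad■$$
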